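# Maximum Correntropy Criterion from a Cold Start

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel gradient descent for the Maximum Correntropy Criterion (MCC) starts at the zero function. If the scaling parameter $\sigma$ is matched to the noise and the signal is much larger, almost every observation initially looks like an outlier. We ask whether the algorithm gets started at all, and whether it still does after the data are divided among machines. For a smooth kernel, a target with a nondegenerate sign change and symmetric $\nu$-stable noise, the output stays near zero for $c\sigma^{-3}$ iterations and is accurate after $C\sigma^{-3}$. It goes on to attain the minimax rate of the total data. For $C^\infty$ kernels, $\sigma^{-\beta_\nu-o(1)}$ samples per machine suffice, where $\beta_2=1$ and $\beta_\nu=\max\{2,3-\nu\}$ for $\nu<2$. None of these exponents can be lowered in general.

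**Keywords:** correntropy; distributed method; non-convex gradient descent; initialization; stable noise

## 1. Introduction

Divide-and-conquer learning runs a base algorithm on disjoint parts of a sample and averages the outputs. For least squares kernel methods, this keeps the optimal rate if there are not too many parts [1,2]. MCC is a standard replacement for least squares under heavy-tailed noise [3,4]. Xie, Hu, Wang and Wang [5] proved optimal rates for distributed kernel gradient descent under this criterion, and Meng, Mao and Guo [6] recently relaxed their conditions.

For a scaling parameter $\sigma>0$, the loss induced by correntropy and its derivative are

$$\phi_\sigma(r)=\sigma^2\Big(1-\exp\Big\{-\frac{r^2}{2\sigma^2}\Big\}\Big),\qquad \psi(r):=\phi_\sigma'(r)=r\exp\Big\{-\frac{r^2}{2\sigma^2}\Big\}.$$

Let $K$ be a Mercer kernel on $\mathcal X$ with $K(x,x)\le1$, let $\mathcal H_K$ be its reproducing kernel Hilbert space, and put $K_x=K(x,\cdot)$. Then $\|f\|_\infty\le\|f\|_K$.

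**Definition 1** ([5]). *Fix a step size $0<\eta\le1$. Given a sample $D$ of $N=mn$ independent observations, distributed MCC gradient descent proceeds as follows.*

1. *Split $D$, independently of its values, into parts $D_1,\dots,D_m$ of size $n$.*
2. *On each part, set $f_{1,D_j}=0$ and iterate*
$$f_{t+1,D_j}=f_{t,D_j}-\frac\eta n\sum_{(x,y)\in D_j}\psi\big(f_{t,D_j}(x)-y\big)K_x.\tag1$$
3. *Return $\bar f_{T+1,D}=\frac1m\sum_{j=1}^m f_{T+1,D_j}$.*

In [5–7], $\sigma$ grows like a power of $N$, so the loss is nearly quadratic on the data and the choice $f_{1,D_j}=0$ is harmless. Robust practice instead takes $\sigma$ proportional to the noise level [8]. If the signal is much stronger than the noise, a typical observation then enters the first step with weight $\exp\{-c\sigma^{-2}\}$. The usual remedy is to start from a convex fit [9].

We ask whether a remedy is needed. *When $\sigma$ is small, how many iterations, and how many samples per machine, does (1) need to get from zero to the target?*

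## 2. Assumptions and Main Results

Let $\mathcal X=[0,1]^d$, and let the input distribution $\rho_{\mathcal X}$ have a density bounded above and away from zero. Write $\|\cdot\|$ for the norm of $L^2_{\rho_{\mathcal X}}$. Our first assumption is a continuous embedding into a Sobolev space:

$$\mathcal H_K\hookrightarrow H^\alpha(\mathcal X),\qquad s:=\frac d{2\alpha}<\frac13 .\tag2$$

A $C^\infty$ kernel, such as the Gaussian kernel, satisfies (2) with $s$ arbitrarily small.

The second assumption is the model

$$Y=f_\rho(X)+\sigma\xi,\qquad f_\rho\in\mathcal H_K,\qquad \min f_\rho<0<\max f_\rho .\tag3$$

Here $\xi$ is independent of $X$ and symmetric $\nu$-stable, that is, $\mathbb E\exp\{it\xi\}=\exp\{-|\omega t|^\nu\}$ for fixed $0<\nu\le2$ and $\omega>0$. The cases $\nu=2$ and $\nu=1$ are Gaussian and Cauchy noise.

Dividing all responses by $\sigma$ gives an equivalent problem with scaling parameter $1$, noise $\xi$ and target $f_\rho/\sigma$. Thus $1/\sigma$ is the signal-to-noise ratio. Define

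$$\beta_\nu=\begin{cases}1,&\nu=2,\\ 2,&1\le\nu<2,\\ 3-\nu,&0<\nu<1.\end{cases}$$

Positive constants $c,C,C_0,\dots$ may depend on $K,\alpha,d,\rho_{\mathcal X},f_\rho,\nu,\omega,\eta$, but never on $\sigma,n,m,T$. Throughout, $\sigma$ is smaller than a constant of this kind.

**Theorem 1.** *Assume (2) and (3). There are constants $C_0,C$ such that, if*

$$T\ge C_0\sigma^{-3}\qquad\text{and}\qquad n=\frac Nm\ge C_0\big(\sigma^{-\beta_\nu-6s}+T^{2s}\big)(\log T)^3,\tag4$$

*then*

$$\mathbb E\|\bar f_{T+1,D}-f_\rho\|^2\le C\Big(\frac1T+\frac{\sigma^2T^s}{N}\Big).$$

*The constants depend on $f_\rho$ only through an upper bound on $\|f_\rho\|_K$ and lower bounds on $\max f_\rho$ and $-\min f_\rho$.*

**Corollary 1.** *Assume (2) and (3). If $T=\lceil(N/\sigma^2)^{1/(1+s)}\rceil$ and $n$ satisfies (4), then*

$$\mathbb E\|\bar f_{T+1,D}-f_\rho\|^2\le C\,(\sigma^2/N)^{\frac{2\alpha}{2\alpha+d}}.$$

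This is the classical minimax order for Sobolev balls (see [10]), in both the sample size and the noise level. The next theorem gives lower bounds for every kernel satisfying (2).

**Theorem 2.** *Assume (2), (3), and that $\nabla f_\rho\ne0$ wherever $f_\rho=0$.*

*(a) If $n\ge C\sigma^{-1-6s}\log^2(1/\sigma)$ and $T\le c\sigma^{-3}$, then $\mathbb E\|\bar f_{T+1,D}\|_K^2\le C\sigma^3T$.*

*(b) Let $T\ge2$ and $\tau=\sigma\sqrt{2\log T}$. Each machine satisfies $\|f_{T+1,D_j}\|_K\le\tau$ with probability at least $1-Cn\tau$. If $n\tau\le c$, then*

$$\mathbb E\|\bar f_{T+1,D}-f_\rho\|^2\ge c\min\{1,(N\tau)^{-1}\}.$$

**Remark 1.** Theorems 1 and 2(a) describe an abrupt transition. The mean squared error is of order $1$ at time $c\sigma^{-3}$ and is $O(\sigma^3)$ at time $\lceil C_0\sigma^{-3}\rceil$.

**Remark 2.** The sign condition in (3) cannot be dropped. Suppose that $|f_\rho|\ge\Delta>0$, $\nu=2$ and $\log n=o(\sigma^{-2})$. With probability tending to one, all responses on a given machine exceed $\Delta/2$ in modulus. The first step of the proof of Theorem 2(b) then gives $\|f_{T+1,D_j}\|_\infty\le\Delta/4$ for $2\le T\le\exp\{\Delta^2/(32\sigma^2)\}$.

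For $\nu<2$ there is a second obstruction. A machine may have plenty of informative observations and still be held in place forever by outliers.

**Theorem 3.** *Let $\nu<2$, let $\rho_{\mathcal X}$ be uniform on $[0,1]$, and take $f_\rho(x)=x-\frac12$ and $K(x,x')=f_\rho(x)f_\rho(x')$. Fix $1<\beta<\beta_\nu$ and let $n=\lceil\sigma^{-\beta}\rceil$. There is $c=c(\beta,\nu)>0$ such that, for every $0<\varepsilon<\frac12$ and all sufficiently small $\sigma$, with confidence at least $1-m\exp\{-\sigma^{-c}\}$,*

$$\sup_{T\ge1}\|\bar f_{T+1,D}\|_K\le\varepsilon .$$

Together, the three theorems identify $N\sigma^{\beta_\nu}$ as the critical number of machines for the class of smooth kernels.

**Corollary 2.** *Let $K\in C^\infty$ and let $f_\rho$ be as in Theorem 2. Let $\sigma\to0$ with $n=\lceil\sigma^{-\beta}\rceil$, $\beta>0$, and with $m$ bounded by a fixed power of $1/\sigma$.*

1. *If $\beta>\beta_\nu$, then $T=\lceil N/\sigma^2\rceil$ gives mean squared error at most $\sigma^{2-o(1)}/N$.*
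2. *If $\beta<1$, the mean squared error is at least $c/m$ for every $2\le T\le\exp\{\sigma^{\beta-1}\}$.*
3. *If $1<\beta<\beta_\nu$, then in the example of Theorem 3 the mean squared error is at least $c$ for every $T$.*

## 3. Discussion and Conclusions

The closest results are those of [5,6]. They assume bounded outputs, a source condition of order $r>\frac12$ and an effective dimension $O(\lambda^{-s})$. To reach the optimal rate they require, respectively,

$$\sigma\ge N^{\frac{r/2+5/4}{2r+s}}\qquad\text{and}\qquad\sigma\ge N^{\frac{r/2+1}{2r+s}} .$$

Fixed or vanishing $\sigma$ is left open in [5]. Corollary 1 allows both, and the noise need not have a mean. For fixed small $\sigma$, it permits $m$ of order $N^{(1-s)/(1+s)}/\log^3N$. In comparison, as $r\downarrow\frac12$, the exponent of $N$ tends to $0$ in [5] and to $s/(2+2s)$ in [6, Theorem 2]. Those papers do cover asymmetric noise, faster rates for smoother targets, and kernels that fail (2).

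Stable noise is treated in [4] for the global maximizer of the empirical correntropy, where initialization plays no role. For linear regression in dimension $d$, Mei, Bai and Montanari [11] prove global convergence of gradient descent with non-convex robust losses when $n\ge Cd\log d$. Their constant depends on the loss and on the radius of the parameter set. Related landscape results appear in [12,13]. Our theorems make this dependence explicit and sharp, in a nonparametric model. To our knowledge, neither the time scale $\sigma^{-3}$ nor the exponents $\beta_\nu$, with their jump at $\nu=2$, appear in the literature.

Several ingredients are borrowed. Testing the gradient against $f-f_\rho$, and following a global phase by a local one, are used in [11]. The first device is also standard for nonlinear Landweber iteration [14]. The operator estimates are of the kind used in [2,5]. The reduction of a polynomial inequality to rays follows the multivariate Remez inequality [15], and obtaining unbiasedness by reflecting the noise is classical [16].

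The main new ingredient in Theorem 1 is Proposition 1. In a ball of $\mathcal H_K$ the population gradient can be exponentially small far from the target, for instance when $\nu=2$ and $f-f_\rho$ has no zero. However, the empirical correntropy never decreases along (1), so the iterate keeps some contact with the data. On a connected domain, a smooth function cannot pass from contact to separation without creating residuals of size $\sigma$, and these residuals drive the iteration forward.

Three points remain open. For finite smoothness we do not know whether the factor $\sigma^{-6s}$ in (4) is needed. Theorem 3 proves that $\beta_\nu$ is sharp over smooth kernels when $\nu<2$, but not that it is sharp for each such kernel. Finally, the lower bounds concern (1) itself and do not cover annealing or adaptive step sizes.

## 4. Proofs of Main Results

Until the averaging step, we work on one machine with data $(x_i,y_i)_{i=1}^n$ and noise $e_i=\sigma\xi_i$. Put $R=\|f_\rho\|_K$ and $U=\{u:\|u\|_K\le R+2\}$. Define

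$$\Gamma(u)=\frac1n\sum_{i}\psi(u(x_i)-e_i)K_{x_i},\qquad \hat S(u)=\langle\Gamma(u),u\rangle_K,\qquad \hat V(u)=\frac1n\sum_i\exp\Big\{-\frac{(u(x_i)-e_i)^2}{2\sigma^2}\Big\}.$$

The errors $u_t=f_{t,D_j}-f_\rho$ satisfy $u_{t+1}=u_t-\eta\Gamma(u_t)$ with $u_1=-f_\rho$. Let $\tilde u_t$ follow the same recursion from $\tilde u_1=0$. We repeatedly use $|\psi|\le\sigma$, $|\psi'|\le1$ and $|\psi''|\le C/\sigma$.

### 4.1. Preliminaries

By (2) and the Sobolev and Gagliardo–Nirenberg inequalities,

$$\|u\|_{C^d}\le C\|u\|_K,\qquad\|u\|_\infty\le C\|u\|^{1-s}\|u\|_K^s .\tag5$$

Moreover, $U$ has an $\varepsilon$-net in the supremum norm with at most $\exp\{C\varepsilon^{-2s}\}$ elements [17].

We need two facts on stable laws [18]. First, $\xi$ is a scale mixture of centered Gaussians. Second, for $\nu<2$ its density $p$ and the derivative $p'$ are bounded, and

$$p(v)\sim c\,v^{-1-\nu},\qquad p'(v)\sim-(1+\nu)c\,v^{-2-\nu}\qquad(v\to\infty).\tag6$$

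Let $g(v)=\mathbb E\exp\{-(v-\xi)^2/2\}$ and $h(v)=-vg'(v)$. Then

$$V(u):=\mathbb E\hat V(u)=\int g(u/\sigma)\,d\rho_{\mathcal X},\qquad S(u):=\mathbb E\hat S(u)=\sigma^2\int h(u/\sigma)\,d\rho_{\mathcal X}.$$

**Lemma 1.** *The function $g$ is even, positive, integrable and decreasing on $[0,\infty)$. Furthermore, $a:=-g''(0)=\mathbb E\psi'(e_1)$ lies in $(0,1]$, and*

$$h(v)\ge c\min\{v^2,1\}\,g(v).\tag7$$

*If $\nu<2$, then $g(v)\le C(1+|v|)^{-1-\nu}$.*

**Proof.** The mixture representation gives $g(v)=\mathbb E[W^{-1/2}\exp\{-v^2/(2W)\}]$ for a random variable $W\ge1$. Hence $-g'(v)/v$ is continuous and positive, with value $\mathbb EW^{-3/2}$ at zero. This proves the first assertions, and (7) on bounded sets.

If $\nu=2$, then $W$ is constant and $h/g=v^2/W$. If $\nu<2$, convolution with a Gaussian density preserves the asymptotics (6). This gives the bound on $g$ and shows that $h(v)/g(v)\to1+\nu$. □

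**Lemma 2.** *Fix $0<\varepsilon<1$. Suppose that $\sigma$ is small enough in terms of $\varepsilon$, that $T\ge1/\sigma$, and that $n\ge C_\varepsilon\sigma^{-\beta_\nu-6s}\log^2T$. With confidence at least $1-T^{-2}$, all $u\in U$ satisfy*

$$|\hat V(u)-V(u)|\le\tfrac12V(u)+\varepsilon\sigma,\qquad \hat S(u)\ge\tfrac12S(u)-\varepsilon\sigma^3.\tag8$$

*For the first inequality alone, $\beta_\nu$ may be replaced by $1$.*

**Proof.** As functions of $u(x_i)$, the summands of $\hat V$ are $\sigma^{-1}$-Lipschitz and those of $\hat S$ are $C$-Lipschitz. It therefore suffices to prove (8), with $\varepsilon/2$, on a $c\varepsilon\sigma^3$-net of $U$.

By Bernstein's inequality, with probability at least $1-2\exp\{-q\}$, the average of $n$ independent copies of a variable $Z$ with $|Z|\le B$ is within

$$\sqrt{2q\,\mathbb EZ^2/n}+2Bq/n$$

of its mean. Taking $q=C'_\varepsilon\sigma^{-6s}\log T$ makes the total failure probability over the net at most $T^{-2}/2$.

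For $\hat V$ we have $B=1$ and $\mathbb EZ^2\le V(u)$. The deviation is at most $V(u)/2+3q/n$, as required.

For $\hat S$, put $v=u(X)/\sigma$ and $w=v-\xi$, so that $Z=\sigma^2vw\exp\{-w^2/2\}$. Suppose first that $\nu<2$. Then $|Z|\le C\sigma$. Since $w^2\exp\{-w^2/2\}\le1$ and $|v|\le C/\sigma$, Lemma 1 gives

$$\mathbb EZ^2\le\sigma^4\sup_{|v|\le C/\sigma}v^2g(v)\le C\sigma^{3+\min\{\nu,1\}}=C\sigma^{6-\beta_\nu}.$$

As $\beta_\nu\ge2$, the deviation is at most $\varepsilon\sigma^3/2$.

Now let $\nu=2$. Choose $\Lambda=C\sqrt{\log T}\ge1$ with $\mathbf{Prob}\{|\xi|>\Lambda\}\le T^{-6}$. With probability at least $1-T^{-2}/2$, the fraction of indices with $|\xi_i|>\Lambda$ is at most $2T^{-4}$. Setting these summands to zero changes $\hat S$ and $S$ by at most $C\sigma^5$, uniformly on $U$. For the other summands $|v|\le|w|+\Lambda$, so

$$|Z|\le C\sigma^2\Lambda,\qquad Z^2\le C\sigma^4\Lambda^2\min\{v^2,1\}\exp\{-w^2/2\}.$$

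By (7), the truncated variable has second moment at most $C\sigma^2\Lambda^2S(u)$. Its deviation is at most $S(u)/2+C\sigma^2\Lambda^2q/n$, which proves the lemma. □

### 4.2. Bounds for the Learning Sequence

**Lemma 3.** *For every sample, $\hat V(u_t)$ is nondecreasing in $t$, and*

$$\|u_{t+1}-u_1\|_K^2\le2t\sigma^2\hat V(u_{t+1})\le2t\sigma^2,\tag9$$

$$\|u_{t+1}\|_K^2+2\eta\sum_{k=1}^t\hat S(u_k)\le\|u_1\|_K^2+2\sigma^2 .\tag{10}$$

*The same holds for $\tilde u_t$.*

**Proof.** The map $\Gamma$ is the gradient of $-\sigma^2\hat V$ and is $1$-Lipschitz. Hence

$$\sigma^2\big(\hat V(u_{k+1})-\hat V(u_k)\big)\ge\frac\eta2\|\Gamma(u_k)\|_K^2 .$$

Summing gives $\eta\sum_{k\le t}\|\Gamma(u_k)\|_K^2\le2\sigma^2\hat V(u_{t+1})$. Now (9) follows from the Cauchy–Schwarz inequality, and (10) from expanding $\|u_k-\eta\Gamma(u_k)\|_K^2$ and summing. □

The next proposition converts correntropy into progress towards the target.

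**Proposition 1.** *For $u\in U$,*

$$S(u)\ge\begin{cases}c\,\sigma^2\min\{V(u),\sigma\},&\text{if }\|u\|_\infty>\sigma,\\ c\,\|u\|^2,&\text{if }\|u\|_\infty\le\sigma .\end{cases}$$

**Proof.** The second case is immediate from (7). For the first, consider axis-parallel cubes $Q\subset\mathcal X$ of side $\ell$, where $1/\ell$ is an integer. By (5) and Taylor's theorem, we can choose $\ell$ with $\ell^d\ge c\sigma$ so that, on each such cube, $u$ is within $\sigma/8$ of a polynomial $P$ of degree less than $d$. We claim that

$$\max_Q|u|\ge\sigma\quad\Longrightarrow\quad\big|Q\cap\{|u|\le\sigma/4\}\big|\le C\,\big|Q\cap\{\sigma/4<|u|<\sigma\}\big|.\tag{11}$$

Pick $x_0\in Q$ with $|u(x_0)|\ge\sigma$, so that $|P(x_0)|\ge7\sigma/8$. Restrict $P$ to a ray from $x_0$ within $Q$, parametrized by the distance $r$. If a component of $\{|P|<7\sigma/8\}$ has endpoints $r_0<r_1$, then $|P|=7\sigma/8$ at $r_0$.

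Markov's polynomial inequality bounds the derivative of $P$ on this component by $2d^2\sigma/(r_1-r_0)$. So $|P|>3\sigma/8$ on its initial fraction $1/(4d^2)$, and there $\sigma/4<|u|<\sigma$. This initial part carries at least a fraction $(4d^2)^{-d}$ of the measure $r^{d-1}dr$ of the component. Since $\{|u|\le\sigma/4\}\subset\{|P|<7\sigma/8\}$, integrating over directions proves (11).

Suppose that every cube has $\max_Q|u|\ge\sigma$. Sum (11) over a tiling of $\mathcal X$ and use $h\ge c$ on $[\frac14,1]$. This gives $\rho_{\mathcal X}\{|u|\le\sigma/4\}\le C\sigma^{-2}S(u)$. Where $|u|>\sigma/4$, we have $g(u/\sigma)\le Ch(u/\sigma)$ by (7). Thus $V(u)\le C\sigma^{-2}S(u)$.

Otherwise one cube has $\max_Q|u|<\sigma$, while another has $\max_Q|u|>\sigma$. Translating the first to the second, we meet a cube with $\max_Q|u|=\sigma$. By (11), the set $\{\sigma/4<|u|\le\sigma\}$ occupies a fixed fraction of that cube. Hence $S(u)\ge c\sigma^2\ell^d\ge c\sigma^3$. □

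**Proposition 2.** *There is a constant $\varepsilon>0$ such that, whenever (8) holds on $U$, some $t_0\le C\sigma^{-3}$ satisfies*

$$u_{t_0},\tilde u_{t_0}\in U,\qquad\|u_{t_0}\|^2+\|\tilde u_{t_0}\|^2\le C\sigma^3 .$$

**Proof.** By (3) and (5), $f_\rho$ is Lipschitz, and there are two balls in $\mathcal X$ of the same radius $c$ on which $f_\rho\ge c$ and $f_\rho\le-c$, respectively. On each of the parallel segments joining corresponding points of these balls, $|f_\rho|\le\sigma$ on a set of length at least $c\sigma$. Fubini's theorem gives $V(u_1)\ge c_1\sigma$. Also $V(\tilde u_1)=g(0)\ge V(u_1)$.

Let $\varepsilon\le c_1/8$. The monotonicity of $\hat V$ and (8) give $V(u_t)\ge c_1\sigma/6$ whenever $u_t\in U$. By Proposition 1, there is $c_2>0$, independent of $\varepsilon$, such that

$$u_t\in U,\ \ \|u_t\|_\infty>\sigma\quad\Longrightarrow\quad S(u_t)\ge4c_2\sigma^3,\tag{12}$$

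and likewise for $\tilde u_t$.

Put $T_0=\lceil(R^2+4)/(\eta c_2\sigma^3)\rceil$. Decrease the constant $\varepsilon$ so that $\varepsilon\le c_2/2$ and $\varepsilon\sigma^3T_0\le1$. Since $\hat S\ge-\varepsilon\sigma^3$ on $U$, induction in (10) shows that both sequences have squared $K$-norm at most $R^2+4$ for $t\le T_0+1$. In particular they stay in $U$.

Adding (10) for the two sequences, we find $t_0\le T_0$ with $\hat S(u_{t_0})+\hat S(\tilde u_{t_0})\le c_2\sigma^3/2$. Then $S(u_{t_0})+S(\tilde u_{t_0})\le3c_2\sigma^3$ by (8). By (12), both functions are bounded by $\sigma$, and the second case of Proposition 1 finishes the proof. □

### 4.3. Error Decomposition and Local Estimates

We split the error as

$$u_{T+1}=\tilde u_{T+1}+(u_{T+1}-\tilde u_{T+1}).$$

The first term is odd in the noise, so it is reduced by averaging. The second is what remains of the initial point.

Let $\lambda=1/T$. On $\mathcal H_K$, define $L_K=\int K_x\otimes K_x\,d\rho_{\mathcal X}$ and $A=L_K+\lambda I$. For a function $u$ and an operator $B$, put

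$$\|u\|_\lambda^2=\|A^{1/2}u\|_K^2=\|u\|^2+\lambda\|u\|_K^2,\qquad\|B\|_*=\|A^{-1/2}BA^{-1/2}\|_{\rm op}.$$

By (5), $\|u\|_\infty\le CT^{s/2}\|u\|_\lambda$, or equivalently $\|A^{-1/2}K_x\|_K\le CT^{s/2}$ for all $x$. Let

$$\zeta=\frac1n\sum_i\psi(e_i)K_{x_i},\qquad\hat L=\frac1n\sum_iK_{x_i}\otimes K_{x_i},\qquad\hat H=\frac1n\sum_i\psi'(e_i)K_{x_i}\otimes K_{x_i}.$$

An average of $n$ independent Hilbert-valued variables of norm at most $b$ is within $Cb\sqrt{q/n}$ of its mean, with probability at least $1-2\exp\{-q\}$ [19]. We apply this in $\mathcal H_K$ and in the Hilbert–Schmidt class. With $\delta=CT^s\sqrt{(\log T)/n}$, the event

$$\mathcal F=\big\{\|A^{-1/2}\zeta\|_K\le\sigma T^{-s/2}\delta,\ \ \|\hat L-L_K\|_*\le\delta,\ \ \|\hat H-aL_K\|_*\le\delta\big\}$$

has probability at least $1-T^{-2}$. By (4), $\delta\log T\le CC_0^{-1/2}$, which is as small as we wish when $C_0$ is large.

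**Proposition 3.** *Assume (4) with $C_0$ large enough. On $\mathcal F$,*

$$\|\tilde u_t\|_\lambda\le C\|A^{-1/2}\zeta\|_K,\qquad\|\tilde u_t\|_\infty\le C\sigma\delta\qquad(t\le T+1).\tag{13}$$

*If the conclusion of Proposition 2 also holds, then $\|u_{T+1}-\tilde u_{T+1}\|^2\le C/T$.*

**Proof.** By the mean value theorem, $\Gamma(u)-\Gamma(u')=H(u-u')$ with $H=\frac1n\sum_iw_iK_{x_i}\otimes K_{x_i}$. The weights satisfy $|w_i|\le1$ and $|w_i-\psi'(e_i)|\le C(\|u\|_\infty+\|u'\|_\infty)/\sigma$. Since $\|\hat L\|_*\le2$ on $\mathcal F$,

$$\|H-aL_K\|_*\le\delta+C(\|u\|_\infty+\|u'\|_\infty)/\sigma .\tag{14}$$

Let $\Pi=I-\eta aL_K$. For $0\le k\le T$, spectral calculus gives

$$\|A\Pi^k\|_{\rm op}\le\frac C{k+1},\qquad\|A^{1/2}\Pi^k\|_{\rm op}\le\frac C{\sqrt{k+1}},\qquad\Big\|\sum_{j<k}A\Pi^j\Big\|_{\rm op}\le C .\tag{15}$$

As $\Gamma(0)=-\zeta$, we have $\tilde u_{t+1}=\Pi\tilde u_t+\eta\zeta-\eta(H-aL_K)\tilde u_t$, where $H$ belongs to the pair $(\tilde u_t,0)$. Iterating and using (14) and (15),

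$$\|\tilde u_{t+1}\|_\lambda\le C\|A^{-1/2}\zeta\|_K+C\log T\,\max_{k\le t}\Big(\delta+\frac{\|\tilde u_k\|_\infty}\sigma\Big)\|\tilde u_k\|_\lambda .$$

On $\mathcal F$, the first bound in (13) implies the second. Since $\delta\log T$ is small, (13) follows by induction.

Next put $M=\sigma^{-3}$ and $z_k=u_{t_0+k}-\tilde u_{t_0+k}$ for $0\le k\le T+1-t_0$. Then $z_{k+1}=(I-\eta H_k)z_k$ with $H_k$ as above. Proposition 2 and $\lambda\le1/M$ give $\|z_0\|_K\le C$ and $\|z_0\|_\lambda\le CM^{-1/2}$. Together with (15), this yields $\|\Pi^kz_0\|_\lambda\le C_1(k+M)^{-1/2}$. We prove by induction that

$$\|z_k\|_\lambda\le2C_1(k+M)^{-1/2},\qquad\|z_k\|_K\le(1+\lambda)^k\|z_0\|_K .\tag{16}$$

Assume (16) for all $j<k$, and let $\gamma=(1-3s)/6\in(0,\frac16)$. By (5) and $\sigma^{-1}\le(j+M)^{1/3}$, we have $\|z_j\|_\infty/\sigma\le C(j+M)^{-\gamma}$. Hence (13) and (14) give

$$\|H_j-aL_K\|_*\le C\big(\delta+(j+M)^{-\gamma}\big)\le a .$$

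It follows that $-\lambda I\preceq H_j\preceq I$, which gives the second bound in (16).

For the first bound, we use

$$z_k=\Pi^kz_0-\eta\sum_{j<k}\Pi^{k-1-j}(H_j-aL_K)z_j.$$

Splitting the sum at $j=k/2$ shows that, for $0<b\le\frac23$,

$$\sum_{j<k}\frac{(j+M)^{-b}}{k-j}\le C(k+M)^{-b}\log(k+M).$$

With $b=\frac12$ and $b=\frac12+\gamma$, we obtain

$$\|z_k\|_\lambda\le(k+M)^{-1/2}\Big[C_1+C\big(\delta+(k+M)^{-\gamma}\big)\log(k+M)\Big].$$

Since $M\le k+M\le2T$, the bracket is at most $2C_1$ when $\sigma$ and $\delta\log T$ are small. This proves (16). Finally take $k=T+1-t_0\ge T/2$. □

### 4.4. Proofs

**Proof of Theorem 1.** On machine $j$, set $Z_j=\tilde u_{T+1}\mathbf 1_{\mathcal F}$. Replacing every $e_i$ by $-e_i$ preserves the law of the sample and the event $\mathcal F$, and it changes $\tilde u_t$ into $-\tilde u_t$. The $Z_j$ are therefore independent and centered. By (13),

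$$\mathbb E\Big\|\frac1m\sum_jZ_j\Big\|^2\le\frac Cm\,\mathbb E\|A^{-1/2}\zeta\|_K^2\le\frac{C\sigma^2T^s}N .$$

By Lemma 2 and Propositions 2 and 3, $\|u_{T+1}-Z_j\|^2\le C/T$ outside an event of probability at most $2T^{-2}$. By (9), this quantity is always at most $C(1+T\sigma^2)$. Its expectation is thus at most $C/T$. By convexity, the same bound holds for the mean squared norm of the average of these differences. Adding the two estimates proves the theorem. □

**Proof of Theorem 2.** By compactness, $\mathcal X$ splits into finitely many cubes on each of which either $f_\rho$ or one of its partial derivatives is bounded away from zero. By (5), the same holds for $u=f-f_\rho$ when $\|f\|_K\le\varepsilon_0$, for a constant $\varepsilon_0\le1$. Hence $\rho_{\mathcal X}\{|u|\le t\}\le Ct$ for all $t>0$. Integrating over level sets gives

$$\int q(u)\,d\rho_{\mathcal X}\le C\int_{\mathbb R}q(t)\,dt\tag{17}$$

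for every even $q\ge0$ that is nonincreasing on $[0,\infty)$. We write $f_t$ for $f_{t,D_j}$.

(a) Apply (17) to $q(t)=g(t/\sigma)$, and Lemma 2 with $1/\sigma$ in place of $T$. With probability at least $1-\sigma^2$, we get $\hat V(f-f_\rho)\le C\sigma$ whenever $\|f\|_K\le\varepsilon_0$.

On this event, suppose that $\|f_t\|_K\le\varepsilon_0/2$ for some $t\le T$. One step has norm at most $\sigma$, so $\|f_{t+1}\|_K\le\varepsilon_0$. Then (9) gives $\|f_{t+1}\|_K^2\le Ct\sigma^3\le\varepsilon_0^2/4$. By induction, $\|f_{T+1}\|_K^2\le CT\sigma^3$. By (9), the complementary event contributes at most $2T\sigma^4$ to the expectation. Convexity completes the proof of (a).

(b) Suppose that all $|y_i|\ge2\tau$. As long as $\|f_t\|_K\le\tau$, every residual has modulus at least $\tau\ge\sigma$. The step then has norm at most $\psi(\tau)=\tau/T$. Hence $\|f_{T+1}\|_K\le\tau$. Applying (17) to $q(t)=\mathbf{Prob}\{|t+\sigma\xi|\le2\tau\}$, whose integral is $4\tau$, shows that the supposition fails with probability at most $p_0:=Cn\tau$.

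Let $Z=\langle f_{T+1},f_\rho\rangle_{L^2_{\rho_{\mathcal X}}}/\|f_\rho\|^2$. Then

$$\mathbb E\|\bar f_{T+1,D}-f_\rho\|^2\ge\|f_\rho\|^2\big[(1-\mathbb EZ)^2+\operatorname{Var}(Z)/m\big].$$

If $\mathbb EZ\le\frac12$, we are done. Otherwise, for small $n\tau$, we have $Z\le\frac14\le\mathbb EZ-\frac14$ with probability at least $1-p_0\ge\frac12$. Cantelli's inequality gives $\operatorname{Var}(Z)\ge(1-p_0)/(16p_0)\ge c/(n\tau)$. □

**Proof of Theorem 3.** Shift the inputs so that they are uniform on $[-\frac12,\frac12]$, and write $f_t=(1-w_t)f_\rho$. Then $w_1=1$, $\|f_t\|_K=|1-w_t|$, and

$$w_{t+1}=w_t-\eta F(w_t),\qquad F(w)=\frac1n\sum_ix_i\psi(wx_i+e_i).$$

The update map is increasing, since $|F'|\le\frac14$. So it suffices to find $w_-\in[1-\varepsilon,1]$ with $F(w_-)\le0$ and $w_+\in[1,1+\varepsilon]$ with $F(w_+)\ge0$, for then $[w_-,w_+]$ is invariant. We construct $w_-$. The construction of $w_+$ is the same with the sign reversed.

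*Step 1: choice of scales.* For a small $\gamma=\gamma(\beta,\nu)>0$, put

$$b=n\sigma^2,\quad B=b\sigma^{-4\gamma}\quad\text{if }\nu\ge1;\qquad b=\sigma^{1-\gamma},\quad B=\min\{\tfrac14,\sigma(n\sigma)^{1/\nu}\}\quad\text{if }\nu<1,$$

and let $\mu=n\sigma(\sigma/B)^\nu$. For small $\sigma$, we have $\sigma^{1-\gamma}\le b<B\le\frac14$ and $b\sigma/n\le\sigma^3$. We also have

$$\frac{B\sigma}n\max\{\mu,1\}^{1/2}\ge\sigma^{3-4\gamma},\qquad\frac b\sigma\min\{\mu,1\}\ge\sigma^{-\gamma}.\tag{18}$$

For $\nu\ge1$, this follows from $B\sigma/n=\sigma^{3-4\gamma}$ and $b\mu/\sigma=(n\sigma)^{2-\nu}\sigma^{4\gamma\nu}$. For $\nu<1$ we have $\mu\ge1$, and $B\sigma\sqrt\mu/n$ is of order $\sigma^3(n\sigma)^{1/\nu-1}$ or $\sigma^3(n\sigma^{3-\nu})^{-1/2}$. Both exceed $\sigma^3$ by a power of $1/\sigma$, because $1<\beta<3-\nu$.

Let $\Lambda=\log(1/\sigma)$. Choose $J=\lfloor\varepsilon b/(3\sigma\Lambda)\rfloor$ grid points $w\in[1-\varepsilon,1]$ with spacing $3\sigma\Lambda/b$. The strips

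$$E_w=\{(x,e):|x|>b,\ |wx+e|\le\sigma\Lambda\}$$

are pairwise disjoint. Let $O(w)$ be the contribution of the observations in $E_w$ to $F(w)$. Let $I(w)$ be the sum of the absolute contributions of those with $|x_i|\le b$. The remaining observations contribute at most $\psi(\sigma\Lambda)\le\sigma^3$ in total, so

$$|F(w)-O(w)|\le I(w)+\sigma^3.\tag{19}$$

To estimate $I$ and $O$, replace the sample by a Poisson process of intensity $np_\sigma(e)\,dx\,de$, where $p_\sigma(e)=p(e/\sigma)/\sigma$. Conditioning on having exactly $n$ points multiplies failure probabilities by at most $3\sqrt n$.

*Step 2: the inner observations.* Each term of $I(w)$ is at most $b\sigma/n\le\sigma^3$. By (6), $\mathbb E|\psi(wx+e)|\le C\sigma(1+|x|/\sigma)^{-1-\nu}$, whence

$$\mathbb EI(w)\le C\sigma^3\int_0^{b/\sigma}v(1+v)^{-1-\nu}dv\le C\sigma^{3-\gamma}.$$

The exponential formula for Poisson sums gives $\mathbb E\exp\{I(w)/\sigma^3\}\le\exp\{C\sigma^{-\gamma}\}$. Thus $I(w)\le\sigma^{3-2\gamma}$ at all grid points, except with probability at most $J\exp\{-\sigma^{-2\gamma}/2\}$.

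*Step 3: the outliers.* On $E_w$, use the coordinates $(x,r)$ with $r=wx+e$. Split the process into two independent Poisson processes, the first having intensity

$$n\min\{p_\sigma(r-wx),\,p_\sigma(-r-wx)\}.$$

This intensity is even in $r$. As $|r|\le|wx|/2$ on $E_w$, (6) shows that it is at least $cn\sigma^\nu|x|^{-1-\nu}$.

By (6) again, the second process has intensity at most $Cn|r|\sigma^\nu|x|^{-2-\nu}$. Its absolute contribution to $O(w)$ has mean at most

$$C\sigma^\nu\int_{|x|>b}|x|^{-1-\nu}dx\int_{\mathbb R}|r\psi(r)|\,dr\le C\sigma^3 .$$

With probability at least $\frac12$, this contribution is at most $2C\sigma^3$.

The number of points of the first process with $B\le x\le2B$ and $\sigma/2\le|r|\le\sigma$ is Poisson with mean at least $c\mu$. With probability at least $c\min\{\mu,1\}$, there are at least $c\max\{\mu,1\}$ of them. Each contributes at least $cB\sigma/n$ in modulus.

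Given all the pairs $(x_i,|r_i|)$, the contribution of the first process is a sum $\sum\pm a_i$ with independent fair signs. By the Paley–Zygmund inequality, such a sum is at most $-\frac12(\sum a_i^2)^{1/2}$ with probability at least $3/32$. Combining these facts with (18), we get

$$\mathbf{Prob}\{O(w)\le-\sigma^{3-3\gamma}\}\ge c\min\{\mu,1\}.$$

*Step 4: conclusion.* The variables $O(w)$ at different grid points are independent. By (18), one of them is at most $-\sigma^{3-3\gamma}$, except with probability at most $\exp\{-c\varepsilon\sigma^{-\gamma}/\Lambda\}$. At that grid point, (19) and Step 2 give $F(w)<0$.

For small $\sigma$, the total failure probability for $w_-$ and $w_+$, including the factor $3\sqrt n$, is at most $\exp\{-\sigma^{-\gamma/2}\}$. A union bound over the machines completes the proof. □

**Proof of Corollary 1.** Since $N\ge n\ge\sigma^{-1-6s}$, we have $T\ge\sigma^{-(3+6s)/(1+s)}\ge C_0\sigma^{-3}$ for small $\sigma$. Now apply Theorem 1. □

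**Proof of Corollary 2.** In case 1, $T$ lies between $\sigma^{-2-\beta}$ and a fixed power of $1/\sigma$. So (4) holds for every sufficiently small fixed $s$ once $\sigma$ is small, and Theorem 1 bounds the error by $C_s\sigma^2T^s/N$.

In case 2, $n\tau\le C\sigma^{(1-\beta)/2}\to0$. Hence $(N\tau)^{-1}\ge1/m$, and Theorem 2(b) applies. Case 3 follows from Theorem 3 with $\varepsilon=\frac14$. □
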